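# Single Index Bandits with Logarithmic Regret: The Optimal Constant under an Unknown Reward Function and an Unknown Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A single index bandit is a generalized linear bandit whose reward function is hidden from the learner. For increasing reward functions and $K$ arms drawn in each round from a known density on $\mathbb R^d$, Kang et al. (2026) proved a regret bound of $\tilde O(dK^{3/2}\sqrt T)$. We show that under their assumptions the regret is logarithmic in $T$, that the density need not be known, and that the optimal leading constant is attainable. Our algorithm, SODA, sorts its observations along a trial direction and learns from the differences between neighbors. It runs in time nearly linear in $T$ and, with high probability, has polylogarithmic regret at every horizon. Its expected regret is at most $(\kappa+o(1))\log T$ for an explicit instance-dependent constant $\kappa$. Under Gaussian noise we prove a local minimax lower bound with the same constant at every instance. For well-conditioned problems, the largest possible value of $\kappa$ is $dK$ up to logarithmic factors in $K$.

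## 1 Introduction

Generalized linear bandits (Filippi et al., 2010) model the mean reward of an arm $x$ as $f(x^\top\theta)$ for a given function $f$. A wrong choice of $f$ can cause linear regret. This led Kang et al. (2026) to the single index bandit, in which $f$ is unknown. Their main result (Theorem 3.5) concerns increasing $f$ and i.i.d. arms, and gives regret $\tilde O(dK^{3/2}\sqrt T)$ for the algorithm ESTOR. Liu et al. (2026) extended the method to low-rank parameters. For vectors, their bound is $\tilde O(K\sqrt{(d+K)T})$ under spectral conditions on the design. Both algorithms evaluate the score function of the arm distribution, so both need its density.

The rate $\sqrt T$ has been regarded as nearly optimal for this problem. However, the finite Fisher information that these methods require also makes near-ties between arms rare. We show that, as a result, an error $\epsilon$ in the direction of $\theta$ costs only $O(\epsilon^2)$ per round.

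Two difficulties remain. First, the direction must be estimated at rate $n^{-1/2}$, in polynomial time, with neither the link nor the density available. Second, the best constant requires a statistically efficient estimator, although the data are collected adaptively and $f$ has only one continuous derivative. Our contributions are as follows.

- **An estimator that does not use the design.** It has error $\tilde O(\sqrt{d/n})$ and runs in time $n\cdot\mathrm{poly}(d,\log n)$ (Theorem 3.1). The score function appears only in its analysis.
- **Polylogarithmic regret at every horizon.** For well-conditioned problems, SODA has regret $\tilde O(\min\{dK^{5/2},K\sqrt{dT}\})$ with high probability (Theorem 3.2).
- **The optimal constant.** The same algorithm has expected regret at most $(\kappa+o(1))\log T$ (Theorem 3.3). Under Gaussian noise, no algorithm improves on $\kappa$ throughout a neighborhood of any instance, even if it knows the density (Theorem 3.4).
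- **The dependence on $d$ and $K$.** For well-conditioned problems the worst-case value of $\kappa$ is $\tilde\Theta(dK)$ (Proposition 3.5).

Appendix A discusses related work and the origins of our tools. Appendices B–F contain the proofs.

## 2 Preliminaries

Let $d,K\ge2$. In round $t$ the learner sees a set $\mathcal X_t$ of $K$ fresh i.i.d. vectors with density $p$. It selects $x_t\in\mathcal X_t$ and observes $y_t=f(\theta^\top x_t)+\eta_t$. The noise variables are i.i.d., independent of the arm sets, with mean zero and variance $\sigma^2$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f(\theta^\top x)-f(\theta^\top x_t)\Big).$$
Norms are Euclidean or spectral, and $\|\theta\|=1$. We write $X,X_1,\dots,X_K$ for independent draws from $p$, and $S=-\nabla p/p$ for the score.

**Assumption 2.1.** The density $p$ is continuously differentiable on $\mathbb R^d$ and vanishes for $\|x\|>\rho$. Moreover, $\mathbb E[S(X)S(X)^\top]\preceq JI$.

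**Assumption 2.2.** The function $f$ is nondecreasing and continuously differentiable, and $\mu_*:=\mathbb Ef'(\theta^\top X)>0$. On the smallest interval containing the range of $\theta^\top X$, we have $|f|+2\sigma\le B$ and $f'\le L$.

The learner is given only $B$ and $L$.

This is the setting of Kang et al. (2026), whose proofs also use differentiability of $p$ and independence of the noise, and who set aside $\mu_*=0$ as a degenerate case. Their coordinatewise bound $\mathbb ES_j^2\le M$ gives $J\le dM$. Their normalization $\|\theta\|_1=1$ is converted to ours by rescaling the argument of $f$, which multiplies $f'$ by a factor in $[d^{-1/2},1]$. We do not need their Assumption 3.3.

**Notation.** For $v\ne0$, let $X_v$ be the maximizer of $v^\top x$ among $X_1,\dots,X_K$. For a unit vector $v$, let $p_v$ and $F_v$ be the density and distribution function of $v^\top X$. Set
$$P_v=I-vv^\top,\qquad \Sigma_v(z)=\operatorname{Cov}(X\mid v^\top X=z),\qquad r(v)=\mathbb E\big[f(\theta^\top X_\theta)-f(\theta^\top X_v)\big].$$
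We write $A^+$ for the pseudoinverse and $\|x\|_A^2=x^\top Ax$.

Our bounds involve the spread of the arms and the average slope of $f$. Let $\Lambda$ be the least number such that
$$\mathbb E\exp\Big(\max_{j\le K}\big(u^\top(X_j-\mathbb EX)\big)^2/\Lambda\Big)\le2\quad\text{for all unit }u.$$
Always $\Lambda\le6\rho^2$. If the coordinates of $X$ are independent and bounded by a constant, then $\Lambda=O(\log K)$. Let
$$\mu=\inf_{\|a\|=1}\mathbb Ef'(\theta^\top X_a),\qquad \gamma=\frac{\mu^2}{KJL}.$$
The quantity $\mu$ corresponds to the selected-design signal of Liu et al. (2026), and it is at least the minimum slope of $f$. It is positive under Assumption 2.2 alone. Indeed, $f'(\theta^\top X_a)/L\ge\prod_j\big(f'(\theta^\top X_j)/L\big)$, so $\mu\ge L(\mu_*/L)^K$.

We call a family of problems *well-conditioned* if $B,L,J$ and $1/\mu$ are $O(1)$ and $\Lambda=O(\log K)$. Our theorems do not require this. We use it only to display rates in $d$ and $K$.

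**Definition 2.3.** Let $Z_*=\theta^\top X_\theta$. Define
$$H=(K-1)\,\mathbb E\Big[\frac{p_\theta(Z_*)}{F_\theta(Z_*)}f'(Z_*)\Sigma_\theta(Z_*)\Big],\qquad \mathcal I=\mathbb E\big[f'(Z_*)^2\Sigma_\theta(Z_*)\big],$$
$$\kappa=\kappa(\theta,f)=\frac{\sigma^2}{2}\operatorname{tr}(H\mathcal I^+).$$

The matrix $H$ is the curvature of $r$ at $\theta$. Under Gaussian noise, $\mathcal I/\sigma^2$ is the information about $\theta$ in one optimal pull when $f$ is unknown.

## 3 Methods

We first construct an estimator that is accurate from any starting point. We then combine it with a local update that attains the optimal constant, and finally give the lower bound.

### 3.1 Single Index Model Estimator Agnostic to the Design

Take samples $(x_i,y_i)_{i\le n}$ with $n$ even, and let $\tilde y_i$ be $y_i$ clipped to $[-B,B]$. For a unit vector $v$, sort the samples by $v^\top x_i$. Pair the first with the second, the third with the fourth, and so on. Define
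$$g(v)=\frac2n\sum_{\text{pairs }\{i,j\}}(\tilde y_i-\tilde y_j)\,P_v(x_i-x_j).\tag{1}$$
We evaluate $g$ only on a fixed grid $\mathcal V$. For a unit vector $c$, round each coordinate to the nearest multiple of $1/(nd)$ and normalize, and call the result $[c]$. Then $\|[c]-c\|\le1/n$, and the set $\mathcal V$ of all such vectors has at most $(3nd)^d$ elements.

Since $g(v)\perp v$, the ellipsoid method can find a convex combination $\sum_j\lambda_jg(v_j)$ that nearly vanishes. More generally, the routine $\mathrm{Balance}(W)$ of Lemma B.2 returns grid points $v_j$ close to a subspace $W$, and weights $\lambda_j$ for which this combination is nearly orthogonal to $W$. The estimator $\bar\theta$ uses the routine twice.

1. Run $\mathrm{Balance}(\mathbb R^d)$, and let $\hat v$ be a top unit eigenvector of $\sum_j\lambda_jv_jv_j^\top$.
2. Run $\mathrm{Balance}(\hat v^\perp)$, and let $\bar g$ be the resulting combination. Return $\bar\theta=\hat v$ if $\hat v^\top\bar g\ge0$, and $\bar\theta=-\hat v$ otherwise.

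**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose the samples are i.i.d., with $x_i$ distributed as $X_a$ for some unit vector $a$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\bar\theta-\theta\|^2\le C\,\frac{B^2\Lambda}{\gamma^2}\cdot\frac{d\log(3nd)+\log(1/\delta)}{n},$$
*where $C$ is universal. Computing $\bar\theta$ takes $n\cdot\mathrm{poly}(d,\log n)$ arithmetic operations.*

**Proof sketch of Theorem 3.1.** Paired samples have almost the same projection on $v$. By monotonicity, $\theta^\top g(v)$ therefore dominates the variance of the mean reward given $v^\top x$, up to sampling error. Stein's identity bounds this variance below by a multiple of $\|P_v\theta\|^2$. Hence a combination of the vectors $g(v_j)$ can nearly vanish only if most of its weight lies near $\pm\theta$. The second call determines the sign. The full proof is in Appendix B.

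### 3.2 Algorithm with Logarithmic Regret

Our **So**rted **D**ifferences **A**lgorithm (SODA) plays greedily in epochs. Epoch $k$ has $n_k$ rounds and ends at time $t_k$, where
$$t_0=0,\qquad n_k=2\Big\lceil\frac{t_{k-1}+1}{\log(k+2)}\Big\rceil,\qquad t_k=t_{k-1}+n_k,\qquad\alpha_k=\frac{n_k}{t_k}.$$
It follows that
$$n_{k+1}\le4n_k,\qquad \alpha_k\sim\frac2{\log k},\qquad \log n_k\asymp\log t_k\asymp\frac k{\log k}.\tag{2}$$
During epoch $k$ the algorithm holds a direction $v_k$ and an estimate $w_k$ of $f'$. Both are updated from the samples of that epoch. Write $z_i=v_k^\top x_i$.

*Newton step.* Sort the samples by $z_i$ and cut them into consecutive blocks of size $k$. For a sample $i$ in a block, let $\underline z_i$ be the smallest projection in the block. Let $\tilde x_i$ be $P_{v_k}x_i$ minus its average over the block. For the fewer than $k$ leftover samples, set $\underline z_i=z_i$ and $\tilde x_i=0$. With $h_i=w_k(\underline z_i)\tilde x_i$, define
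$$A_k=\frac1{n_k}\sum_ih_ih_i^\top,\qquad s_k=\mathbf 1\{A_k\succeq P_{v_k}/k\}\;A_k^+\,\frac1{n_k}\sum_ih_iy_i.\tag{3}$$

*Slope estimate.* Let $\bar y_j$ and $\bar z_j$ be the averages of $y_i$ and $z_i$ over the samples with $z_i\in[j/k,(j+1)/k)$. For $z$ in this bin, set
$$w_{k+1}(z)=\frac{\bar y_{j+1}-\bar y_{j-1}}{\bar z_{j+1}-\bar z_{j-1}}\quad\text{clipped to }[0,L].\tag{4}$$
If bin $j-1$ or bin $j+1$ is empty, set $w_{k+1}(z)=0$.

> **Algorithm 1 (SODA).** Input: $B,L$. Start from any unit vector $v_1$ and $w_1=0$. For $k=1,2,\dots$:
>
> 1. For $n_k$ rounds, play $x_t=\arg\max_{x\in\mathcal X_t}v_k^\top x$.
> 2. From these samples compute the estimator $\bar\theta_k$ of Section 3.1, the step $s_k$ in (3), and $w_{k+1}$ in (4).
> 3. Let $u_k=(v_k+\alpha_ks_k)/\|v_k+\alpha_ks_k\|$.
> 4. Set $v_{k+1}=u_k$ if $\|u_k-\bar\theta_k\|^2\le k/n_k$, and $v_{k+1}=\bar\theta_k$ otherwise.

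The algorithm needs neither a horizon nor a confidence level. It uses $O(KdT)+T\cdot\mathrm{poly}(d,\log T)$ arithmetic operations up to time $T$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$. Let $N=O(\log T\log\log T)$ be the index of the epoch containing round $T$, and put*
$$\beta=\frac{B^2\Lambda}{\gamma^2}\big(d\log(3dT)+\log(1/\delta)\big)+N.$$
*With probability at least $1-\delta$, simultaneously for all $T$, SODA satisfies*
$$R_T\le CL\min\Big\{\sqrt{KJ}\,\Lambda\beta N,\ \sqrt{\Lambda\beta NT}\Big\}+2B\log(2/\delta),$$
*where $C$ is universal. For well-conditioned problems this is $\tilde O(\min\{dK^{5/2},K\sqrt{dT}\})$.*

Our main theorem removes the extra logarithmic factors and identifies the constant.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, SODA satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb ER_T}{\log T}\le\kappa(\theta,f).$$

**Proof sketch of Theorems 3.2 and 3.3.** Line 4 keeps $v_{k+1}$ close to $\bar\theta_k$, and integration by parts gives $r(v)=O(\|v-\theta\|^2)$. Together these prove Theorem 3.2. For Theorem 3.3, centering within blocks removes the unknown value of $f$ from (3), so $s_k$ is a noisy Newton step. Because the update is recursive, $w_k$ only has to be consistent, and no rate is needed. This is why one derivative of $f$ suffices. Finally, the threshold in line 4 is eventually much larger than the squared error of $\bar\theta_k$, so a reset can only reduce the error. The full proofs are in Appendices C and D.

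### 3.3 Optimality of the Constant

Fix $p$ satisfying Assumption 2.1. Let $\mathcal M$ be the set of pairs $(\theta,f)$ with $\|\theta\|=1$, $f\in C^1[-\rho,\rho]$ nondecreasing, and $\mu_*>0$. We measure distances by the Euclidean norm in $\theta$ and the $C^1$ norm in $f$. We extend $f$ linearly outside $[-\rho,\rho]$.

**Theorem 3.4.** *Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. For every $(\theta,f)\in\mathcal M$ and every neighborhood $\mathcal U$ of it,*
$$\liminf_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\mathcal U}\ \frac{\mathbb ER_T}{\log T}\ge\kappa(\theta,f),$$
*where the algorithms may know $p$, $\mathcal U$ and $T$. Moreover, for any algorithm that does not depend on $T$, the instances at which $\limsup_T\mathbb ER_T/\log T<\kappa$ form a meager subset of $\mathcal M$.*

Some exceptional set is unavoidable, since a learner that always uses one fixed direction has zero regret when that direction is correct.

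**Proposition 3.5.** *Under Assumptions 2.1 and 2.2,*
$$\kappa\le\frac{\sigma^2(d-1)KJ\sqrt\Lambda}{2\mu}.$$
*Conversely, for fixed $\sigma$ and all $d\ge2$ and $K\ge3$, there are well-conditioned problems with $\kappa\ge c\,\sigma^2dK/\log K$, where $c>0$ is universal.*

**Remark 3.6.** Suppose $\mathbb E[P_\theta X\mid\theta^\top X]=0$, as holds for spherically symmetric designs. Then we can take $m=0$ in Appendix E, and the lower bound applies to a generalized linear bandit with the *known* link $f$ and a parameter near $\theta$. For such designs, not knowing the link and the density costs nothing in the leading term of the regret.

## 4 Conclusion

Single index bandits with an increasing link and smooth i.i.d. arms have logarithmic regret. One polynomial-time algorithm attains the optimal leading constant without knowing the link or the arm distribution.

**Limitation and Future Work.** Optimality is asymptotic and is proved for Gaussian noise. We do not claim that Theorem 3.2 is tight in $K$, $\mu$ or the conditioning $J\Lambda$. Its square-root branch scales as $\mu^{-2}$, against $\mu^{-1}$ for methods that know the score, so their bounds can be smaller at short horizons. SODA stores one epoch of data, whereas ESTOR uses $O(d)$ memory. We do not treat sparse parameters or non-monotone links, and we report no experiments.

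# Appendix

## A Related Work and Discussion

**Single Index Bandits.** The model, the use of greedy epochs, and the formula for the score of the selected arm come from Kang et al. (2026). Liu et al. (2026) bound the second moment of this score uniformly over directions, and Lemma B.1(ii) is a version of that bound that is linear in $K$.

Liu et al. also prove an $\Omega(\sqrt T)$ lower bound for a fixed linear link. Their parameter class contains parameters of arbitrarily small norm. After normalizing $\theta$, these instances have arbitrarily small $\mu$, so their bound is consistent with Theorem 3.2.

The closest logarithmic bound is due to Arya and Ong (2026). They study a different model, with two arms, arm-specific indices and a standard Gaussian context, and obtain $O(\log T)$ regret under a local stability condition. Ma and Cai (2025) obtain nonparametric rates when the links are also arm-specific. Dey et al. (2026) obtain the rate $T^{2/3}$ for non-monotone links.

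**Linear Bandits with Stochastic Contexts.** With a known link, logarithmic regret under margin or anti-concentration conditions is well established (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Kim and Oh, 2024). The principle that regret is quadratic in the estimation error comes from this literature. Goldenshluger and Zeevi also used the van Trees inequality to prove a lower bound of order $\log T$.

**Single Index Models.** Sorting and differencing to remove an unknown function is an idea from partially linear regression (Yatchew, 1997). The population version of (1) is closely related to the estimating equation of Balabdaoui et al. (2019), whose guarantees are asymptotic. The inequality $(f(a)-f(b))(a-b)\ge(f(a)-f(b))^2/L$ underlies the Isotron (Kalai and Sastry, 2009). Extracting a mixture from a run of the ellipsoid method follows Papadimitriou and Roughgarden (2008). The matrix $\mathcal I/\sigma^2$ is the classical efficient information for index models (Newey and Stoker, 1993), evaluated under the law of the optimal arm. Efficient estimation by recursive Newton steps is also classical (Fabian, 1978).

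## B Proof of Theorem 3.1

In Appendices B and C, the letter $C$ denotes universal constants.

### B.1 Useful Lemmas

Let $q$ be a compactly supported $C^1$ density with score $S^q$. For locally Lipschitz $\phi$, integration by parts gives Stein's identity $\mathbb E_q[\phi S^q]=\mathbb E_q\nabla\phi$. Applying it to functions of $v^\top x$ shows that
$$\mathbb E_q[u^\top S^q\mid v^\top x]=0\quad\text{whenever }u\perp v.\tag{5}$$
Also, for unit $u$ and $Y=\max_j|u^\top(X_j-\mathbb EX)|$, the definition of $\Lambda$ gives
$$\mathbb EY^2\le\Lambda,\qquad\mathbb EY^4\le2\Lambda^2.\tag{6}$$

**Lemma B.1.** *For all unit vectors $a$ and $u$:*

*(i) $p_a^2\le JF_a(1-F_a)$.*

*(ii) The density $q$ of $X_a$ is $C^1$, and $\mathbb E_q(u^\top S^q)^2\le4KJ$.*

*(iii) $J\Lambda\ge1$ and $\gamma\le\min\{L\Lambda,\,2B\sqrt\Lambda\}$.*

*Proof.* (i) Integrating $-a^\top\nabla p$ over a half-space gives $p_a(z)=\mathbb E[a^\top S(X)\mathbf 1\{a^\top X>z\}]$. This is a covariance because $\mathbb ES=0$. Apply Cauchy–Schwarz.

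(ii) We have $q(x)=Kp(x)F_a(a^\top x)^{K-1}$, so $S^q=S-(K-1)(p_a/F_a)\,a$. Since $q\le Kp$, we get $\mathbb E_q(u^\top S)^2\le KJ$. By (i),
$$\mathbb E_q\big[(K-1)^2p_a^2/F_a^2\big]\le K(K-1)^2J\int_0^1t^{K-2}(1-t)\,dt=(K-1)J.$$
The triangle inequality in $L^2(q)$ gives the claim.

(iii) Stein's identity and (6) give $1=\mathbb E[u^\top(X-\mathbb EX)\,u^\top S]\le\sqrt{\Lambda J}$. Since $\mu\le L$, we have $\gamma\le\mu/(KJ)\le L\Lambda$. Also $\mu\le\mathbb E_q[f(\theta^\top x)\,\theta^\top S^q]\le2B\sqrt{KJ}$, so $\gamma\le2B/\sqrt{KJ}\le2B\sqrt\Lambda$. ∎

**Lemma B.2 (Balance).** *Let $W\ne\{0\}$ be a subspace with orthogonal projection $\Pi$, and let $G=\max_{v\in\mathcal V}\|g(v)\|$. Using $O(d^2\log n)$ evaluations of $g$ and $\mathrm{poly}(d,\log n)$ further operations, one can find points $v_j\in\mathcal V$ within distance $1/n$ of $W$, and convex weights $\lambda_j$, such that*
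$$\Big\|\Pi\sum_j\lambda_jg(v_j)\Big\|\le4G/n.$$
*The value of $G$ is not needed.*

*Proof.* Run the central-cut ellipsoid method in $W$, starting from the unit ball, for $\lceil2d(d+1)\log(2n)\rceil+1$ steps. Let $c$ be the current center.

- If $\|c\|>1$, keep the half-space $\{u:c^\top(u-c)\le0\}$.
- Otherwise query $v=[c/\|c\|]$, using any unit vector of $W$ in place of $c/\|c\|$ when $c=0$. If $\Pi g(v)=0$, return this single point. If not, keep $\{u:g(v)^\top(u-c)\ge0\}$.

Since $g(v)\perp v$, every query satisfies $g(v)^\top c\le G/n$.

Suppose the shortest vector in the convex hull of the queried vectors $\Pi g(v_j)$ has norm greater than $3G/n$. Its direction $u_0$ then satisfies $g(v_j)^\top u_0>3G/n$ for all $j$. Hence the ball in $W$ with center $u_0/2$ and radius $1/(2n)$ survives every cut. But each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988). The final ellipsoid is therefore smaller than this ball, a contradiction.

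It remains to compute the shortest vector to accuracy $\max_j\|g(v_j)\|/n$. This is a convex program in $O(d^2\log n)$ variables. ∎

### B.2 Proof of Theorem 3.1

Put
$$\ell=d\log(3nd)+\log(4/\delta),\qquad\tau^2=\frac{B^2\Lambda\ell}{\gamma^2n}.$$
We must show that $\|\bar\theta-\theta\|\le C\tau$, so we may assume that $\tau$ is below a small universal constant. Lemma B.1(iii) gives
$$\frac\ell n\le4\tau^2\le1,\qquad\frac{B^2\ell}{Ln}\le\gamma\tau^2,\qquad\frac{B\sqrt\Lambda\,\ell}n\le2\gamma\tau^2.\tag{7}$$
Each coordinate of $x_i-\mathbb EX$ exceeds $\sqrt{\Lambda\ell}$ in absolute value with probability at most $2e^{-\ell}$. Since $d\le\ell$, with probability at least $1-\delta/4$,
$$\max_i\|x_i-\mathbb EX\|\le\sqrt\Lambda\,\ell.\tag{8}$$
On this event $G\le4B\sqrt\Lambda\,\ell$, so $4G/n\le32\gamma\tau^2$.

**Step 1 (clipping preserves the model).** The noise is independent of $x_i$, so $\mathbb E[\tilde y_i\mid x_i]=\tilde f(\theta^\top x_i)$, where $\tilde f(z)$ is the mean of $f(z)+\eta$ after clipping. Clipping is nondecreasing and $1$-Lipschitz. It is inactive when $|\eta|\le2\sigma$, which has probability at least $3/4$. Thus $|\tilde f|\le B$. On the interval of Assumption 2.2, $\tilde f$ is Lipschitz with $\frac34f'\le\tilde f'\le L$ almost everywhere.

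**Step 2 (the conditional mean).** Fix $v\in\mathcal V$ with $s:=\|P_v\theta\|>0$. Set
$$z_i=v^\top x_i,\qquad D_i=(P_v\theta)^\top(x_i-\mathbb EX),\qquad V_i=\operatorname{Var}\big(\tilde f(\theta^\top x_i)\mid z_i\big).$$
Then $\theta^\top g(v)=\frac2n\sum_{\text{pairs}}Y_{ij}$, where $Y_{ij}=(\tilde y_i-\tilde y_j)(D_i-D_j)$. Given $\mathbf z=(z_1,\dots,z_n)$, the pairing is fixed and the samples are independent.

We have $D_i-D_j=\theta^\top(x_i-x_j)-(\theta^\top v)(z_i-z_j)$. We also have $(\tilde f(b)-\tilde f(b'))(b-b')\ge(\tilde f(b)-\tilde f(b'))^2/L$. Therefore
$$\mathbb E[Y_{ij}\mid\mathbf z]\ge\frac{V_i+V_j}L-2B|z_i-z_j|.$$
Pairs are adjacent in sorted order, so $\sum_{\text{pairs}}|z_i-z_j|\le2\sqrt\Lambda\,\ell$ under (8).

Let $u=P_v\theta/s$, and let $q$ be the density of $x_1$. By Stein's identity, (5) and Lemma B.1(ii),
$$\tfrac34\mu s\le\mathbb E_q[\tilde f\,u^\top S^q]=\mathbb E_q\big[(\tilde f-\mathbb E[\tilde f\mid z_1])\,u^\top S^q\big]\le\sqrt{4KJ\,\mathbb EV_1}.$$
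Hence $\mathbb EV_1\ge\frac9{64}L\gamma s^2$.

The $V_i$ are i.i.d. in $[0,B^2]$, so $\mathbb Ee^{-V_i/B^2}\le e^{-\mathbb EV_1/(2B^2)}$. By Markov's inequality, $\sum_iV_i\ge\frac n2\mathbb EV_1-B^2\ell$ with probability at least $1-e^{-\ell}$. When this and (8) hold, (7) gives
$$\mathbb E[\theta^\top g(v)\mid\mathbf z]\ge\tfrac9{64}\gamma s^2-18\gamma\tau^2.$$

**Step 3 (the fluctuation).** Let $Q_i=\mathbb E[\exp(D_i^2/(\Lambda s^2))\mid z_i]$ and $m_i=1+\log_2Q_i$. The $Q_i$ are independent with mean at most $2$. So with probability at least $1-e^{-\ell}$ we have $\prod_iQ_i\le2^ne^\ell$, and then $\sum_im_i\le4n$.

Jensen's inequality gives $\mathbb E[\exp(D_i^2/(\Lambda s^2m_i))\mid z_i]\le Q_i^{1/m_i}\le2$. Since $|Y_{ij}|\le2B(|D_i|+|D_j|)$, the squared sub-Gaussian norm of $Y_{ij}$ given $\mathbf z$ is at most $8B^2\Lambda s^2(m_i+m_j)$.

A sum of independent variables with sub-Gaussian norms $b_j$ is within $C(\ell\sum_jb_j^2)^{1/2}$ of its mean with probability at least $1-e^{-\ell}$ (Vershynin, 2018, Section 2.6). Outside a further event of probability $e^{-\ell}$, we thus have
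$$\big|\theta^\top g(v)-\mathbb E[\theta^\top g(v)\mid\mathbf z]\big|\le CBs\sqrt{\Lambda\ell/n}=C\gamma\tau s.$$
Now take a union bound over $\mathcal V$, and note that $\theta^\top g(v)=0$ when $s=0$. With probability at least $1-\delta$, (8) holds and
$$\theta^\top g(v)\ge\gamma\big(\tfrac18\|P_v\theta\|^2-C\tau^2\big)\quad\text{for all }v\in\mathcal V.\tag{9}$$

**Step 4 (direction and sign).** For the first call to Balance, (9) and Lemma B.2 give $\sum_j\lambda_j\|P_{v_j}\theta\|^2\le C\tau^2$. The eigenvector $\hat v$ minimizes $\sum_j\lambda_j\|P_{v_j}u\|^2$ over unit $u$, so it satisfies the same bound. Hence some $v_j$ is within $C\tau$ of both $\theta$ and $\hat v$, up to signs. So $\hat v$ is within $C\tau$ of $\theta$ or of $-\theta$.

Every point of the second call then has $|v_j^\top\theta|\le C\tau+1/n\le1/2$. By (9), $\theta^\top\bar g\ge\gamma/16$. On the other hand, $\|P_{\hat v}\bar g\|\le32\gamma\tau^2<\gamma/16$. Therefore $(\theta^\top\hat v)(\hat v^\top\bar g)>0$, and the returned sign is correct.

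Each evaluation of $g$ costs $O(nd+n\log n)$ operations, which gives the running time. ∎

## C Proof of Theorem 3.2

### C.1 Useful Lemma

**Lemma C.1.** *For every unit vector $v$,*
$$r(v)\le CL\min\big\{\sqrt\Lambda\,\|v-\theta\|,\ \sqrt{KJ}\,\Lambda\|v-\theta\|^2\big\}.$$

*Proof.* We have $r(v)\le L\,\mathbb E[\theta^\top(X_\theta-X_v)]$ and $\theta^\top(X_\theta-X_v)\le(\theta-v)^\top(X_\theta-X_v)$. With (6), this proves the first bound. Since $J\Lambda\ge1$, the second bound follows when $\|v-\theta\|\ge1$.

Otherwise $v$ is a positive multiple of $\theta+\xi$, where $\xi\perp\theta$ and $\|\xi\|\le2\|v-\theta\|$. Let
$$W=\max_{i,j}\xi^\top(X_i-X_j),\qquad U_j=\theta^\top X_j-\max_{i\ne j}\theta^\top X_i.$$
Then $\theta^\top(X_\theta-X_v)\le W$. This difference can be nonzero only if the best arm leads the second best by at most $W$. So almost surely
$$\theta^\top(X_\theta-X_v)\le\sum_jW\,\mathbf 1\{0<U_j<W\}.$$
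Moving $X_j$ along $\theta$ does not change $W$. The $j$th summand is therefore the derivative of $\phi_j=W\min\{(U_j)_+,W\}$ under this motion. At most one $\phi_j$ is nonzero. By Stein's identity in each $X_j$, and then (6),
$$\mathbb E[\theta^\top(X_\theta-X_v)]\le\sum_j\mathbb E[\phi_j\,\theta^\top S(X_j)]\le\mathbb E\big[W^2\max_j|\theta^\top S(X_j)|\big]\le\sqrt{KJ\,\mathbb EW^4}\le C\sqrt{KJ}\,\Lambda\|\xi\|^2.\qquad∎$$

### C.2 Proof of Theorem 3.2

Given the past, the samples of epoch $k$ are i.i.d., with $x_i$ distributed as $X_{v_k}$. Apply Theorem 3.1 in epoch $k$ with failure probability $\delta/(4k^2)$. These probabilities sum to less than $\delta/2$.

Line 4 of the algorithm ensures $\|v_{k+1}-\bar\theta_k\|^2\le k/n_k$. On the event that no epoch fails, we get $\|v_{k+1}-\theta\|^2\le C\beta/n_k$ for every $T$ and every $k<N$. Let $k(t)$ be the epoch of round $t$. Since $n_1=2$ and $n_{k+1}\le4n_k$,
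$$\sum_{t\le T}\|v_{k(t)}-\theta\|^2\le C\beta N.$$
Lemma C.1 and Cauchy–Schwarz now bound $\sum_{t\le T}r(v_{k(t)})$ by the first term in the theorem.

The regret of round $t$ lies in $[0,2B]$ and has conditional mean $r(v_{k(t)})$. Since $e^x\le1+2x$ on $[0,1]$, the process
$$\exp\Big(\frac1{2B}\Big(R_T-2\sum_{t\le T}r(v_{k(t)})\Big)\Big)$$
is a supermartingale. By the maximal inequality, it stays below $2/\delta$ for all $T$ with probability at least $1-\delta/2$. ∎

## D Proof of Theorem 3.3

In Appendices D and E, the constants $c$ and $C$ may depend on the problem, but not on $k$, $T$ or $\varepsilon$.

### D.1 Useful Lemmas

The density of $v^\top X_v$ is $\pi_v=KF_v^{K-1}p_v$. Given $v^\top X_v=z$, the vector $X_v$ has the law of $X$ given $v^\top X=z$. In particular,
$$H=K(K-1)\int F_\theta^{K-2}p_\theta^2\,f'\,\Sigma_\theta\,dz,\qquad\mathcal I=K\int F_\theta^{K-1}p_\theta\,(f')^2\,\Sigma_\theta\,dz.\tag{10}$$

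**Lemma D.1.** *We have $\mathcal I\succeq\mu^2P_\theta/(KJ)$. Both $H$ and $\mathcal I$ have kernel $\mathbb R\theta$. The functions $\pi_v(z)$ and $p_v(z)\Sigma_v(z)$ are continuous in $(v,z)$, and $\kappa$ is continuous on $\mathcal M$.*

*Proof.* Let $u\perp\theta$ be a unit vector. Put $Z=\theta^\top X$ and $D=u^\top X-\mathbb E[u^\top X\mid Z]$. Stein's identity for the functions $\psi(\theta^\top x)\,u^\top x$, together with (5), gives $\mathbb E[D\,u^\top S\mid Z]=1$. Hence
$$\mu\le\mathbb E\big[KF_\theta(Z)^{K-1}f'(Z)\,D\,u^\top S\big]\le\sqrt{u^\top\mathcal Iu}\,\sqrt{KJ}.$$
By (10), $u^\top Hu=0$ would force $u^\top\mathcal Iu=0$. Since $\Sigma_\theta\theta=0$, both kernels equal $\mathbb R\theta$.

The integrals of $p$, $xp$ and $xx^\top p$ over the hyperplane $\{v^\top x=z\}$ are continuous in $(v,z)$, because $p$ is continuous with compact support. So $\pi_v$ is continuous, and $p_v\Sigma_v$ is continuous where $p_v>0$. The bound $\|p_v\Sigma_v\|\le\rho^2p_v$ covers the remaining points. Continuity of $\kappa$ follows from (10) and the constant rank of $\mathcal I$. ∎

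We will use the following consequence. For unit $u$ with $u^\top\theta\ge-1/2$, we have $\|P_\theta u\|\ge\|u-\theta\|/2$, and therefore
$$c\|u-\theta\|\le\|u\|_H\le C\|u-\theta\|.\tag{11}$$

**Lemma D.2.** *For $\xi,\xi'\in\theta^\perp$, let $\Delta(\xi,\xi')=(\theta+\xi)^\top(X_{\theta+\xi}-X_{\theta+\xi'})\ge0$. As $\varepsilon\to0$, uniformly over $\|\xi\|,\|\xi'\|\le\varepsilon$,*
$$\mathbb E\Delta=O(\|\xi-\xi'\|^2),\qquad\mathbb E[f'(Z_*)\Delta]=\big(\tfrac12+o(1)\big)\|\xi-\xi'\|_H^2.$$
*Consequently, $r(v)=(\frac12+o(1))\|v\|_H^2$ as $v\to\theta$.*

*Proof.* Use the coordinates $z=(\theta+\xi)^\top x$ and $a=P_\theta x$, which preserve volume. With $e=\xi'-\xi$, we have $(\theta+\xi')^\top x=z+e^\top a$.

If the two maximizers differ, there are $K(K-1)$ choices for their labels. Write their coordinates as $(z,a)$ and $(z-s,a')$. Then $\Delta=s$ and $0<s<e^\top(a'-a)$, so $s=O(\varepsilon)$. The following hold uniformly:

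- Each remaining arm loses under both directions with probability $F_\theta(z)+o(1)$.
- The joint density of the two maximizers' coordinates, as unconditioned draws from $p$, is $p(z\theta+a)\,p(z\theta+a')+o(1)$.
- $Z_*=z+O(\varepsilon)$.

The variables $(z,a,a')$ range over a bounded set. Integrating over $s$ gives, for continuous $\psi$,
$$\mathbb E[\psi(Z_*)\Delta]=\frac{K(K-1)}2\int\psi(z)F_\theta(z)^{K-2}\big(e^\top(a'-a)\big)_+^2\,p(z\theta+a)\,p(z\theta+a')\,da\,da'\,dz+o(\|e\|^2).$$
By symmetry, the integral over $(a,a')$ equals $p_\theta(z)^2\,e^\top\Sigma_\theta(z)e$. Taking $\psi=1$ and $\psi=f'$ proves the first two claims, by (10) and Lemma D.1.

For the last claim, write $v=(\theta+\xi')/\|\theta+\xi'\|$. The reward lost by playing $X_v$ is $(f'(Z_*)+o(1))\Delta(0,\xi')$, uniformly over arm sets. ∎

By Theorem 3.1, for a suitable constant $C_1$ the event
$$\mathcal E_k=\{\|\bar\theta_k-\theta\|^2\le C_1(\log n_k)/n_k\}$$
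has probability at least $1-n_k^{-2}$. By (2) and line 4 of the algorithm,
$$\|v_k-\theta\|^2\le Ck/n_k\quad\text{on }\mathcal E_{k-1}.\tag{12}$$
The blocks of epoch $k$ are consecutive in sorted order, so
$$\sum_i|z_i-\underline z_i|\le2\rho k.\tag{13}$$
Call a sequence *negligible* if it is $O(k^{-j})$ for every $j$. By (2), $1/n_k$ is negligible.

**Lemma D.3.** *Let $A_k'=n_k^{-1}\sum_iw_k(\underline z_i)f'(\underline z_i)\tilde x_i\tilde x_i^\top$. For each fixed $\varepsilon>0$, the event*
$$\mathcal G_k=\{\|A_k-A_k'\|\le\varepsilon,\ A_k\succeq\mathcal I-\varepsilon I\}$$
*fails with negligible probability.*

*Proof.* It suffices to prove this with $C\varepsilon$ in place of $\varepsilon$. Take $k$ large, and let $\mathcal Z=\{z:\pi_\theta(z)\ge\varepsilon\}$.

First condition on the history before epoch $k-1$, and suppose $\mathcal E_{k-2}$ holds. By (12) and Lemma D.1, each of the $O(k)$ bins within distance $5/k$ of $\mathcal Z$ has probability at least $\varepsilon/(2k)$. Apply Chebyshev's inequality to the bin counts and then, given the arms, to the noise. Outside an event of negligible probability, each such bin contains at least $\varepsilon n_{k-1}/(4k)$ samples, and its average noise is at most $k^{-2}$ in absolute value. Also $|f(\theta^\top x_i)-f(z_i)|\le k^{-2}$ by (12).

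The denominator in (4) is at least $1/k$. Replacing each $y_i$ by $f(z_i)$ therefore changes the ratio by $O(1/k)$. After this replacement, the ratio is a weighted average of difference quotients of $f$ between points of the two bins. Uniform continuity of $f'$ gives
$$|w_k(z')-f'(z)|\le\varepsilon\quad\text{whenever }z\in\mathcal Z\text{ and }|z'-z|\le1/k.\tag{14}$$
Clipping preserves this bound because $f'(z)\in[0,L]$.

Next condition on the history before epoch $k$, and suppose $\mathcal E_{k-1}$ and (14) hold. Each $z_i$ lies outside $\mathcal Z$ with probability at most $4\rho\varepsilon$. So the fraction of such samples is at most $C\varepsilon$, except with negligible probability. By (13), at most $2\rho k^2$ samples have $|z_i-\underline z_i|>1/k$. All summands are bounded, so both $A_k$ and $A_k'$ are within $C\varepsilon$ of
$$A_k''=\frac1{n_k}\sum_if'(\underline z_i)^2\,\tilde x_i\tilde x_i^\top.$$

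Given the projections $\mathbf z$, the blocks are independent. Each entry of $A_k''$ therefore has conditional variance $O(k/n_k)$. Within a block, independence of the samples gives
$$\mathbb E\Big[\sum_i\tilde x_i\tilde x_i^\top\Bigm|\mathbf z\Big]\succeq\Big(1-\frac1k\Big)\sum_i\Sigma_{v_k}(z_i).$$
Using (13) again,
$$\mathbb E[A_k''\mid\mathbf z]\succeq\frac1{n_k}\sum_if'(z_i)^2\,\Sigma_{v_k}(z_i)-o(1)I.$$
The average on the right has bounded i.i.d. terms. Their mean $\int(f')^2\Sigma_{v_k}\pi_{v_k}\,dz$ equals $\mathcal I+o(1)$, by (12) and Lemma D.1. Chebyshev's inequality for this average and for $A_k''$ completes the proof. ∎

### D.2 Proof of Theorem 3.3

Fix a small $\varepsilon>0$ and take $k$ large. Abbreviate $v=v_k$, $n=n_k$ and $\alpha=\alpha_k$. We derive a recursion for $a_k=\mathbb E\|v_k\|_H^2$.

**Step 1 (normalizing and resetting do not increase the error).** Since $s_k\perp v$, we have $\|v+\alpha s_k\|\ge1$ and $u_k^\top v>0$. In particular, $\|u_k\|_H\le\|v+\alpha s_k\|_H$.

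Suppose $\mathcal E_{k-1}\cap\mathcal E_k$ holds. Then $u_k^\top\theta\ge-1/2$ by (12). Also $\|\bar\theta_k-\theta\|=o(\sqrt{k/n})$, because $\log n_k=o(k)$. If line 4 rejects $u_k$, then $\|u_k-\theta\|\ge\frac12\sqrt{k/n}$, and (11) gives $\|\bar\theta_k\|_H\le\|u_k\|_H$. So $\|v_{k+1}\|_H\le\|v+\alpha s_k\|_H$ in either case. It follows that
$$a_{k+1}\le\mathbb E\big[\mathbf 1_{\mathcal E_{k-1}}\|v+\alpha s_k\|_H^2\big]+O(n^{-2}).\tag{15}$$

**Step 2 (the Newton step).** Let $\mathbb E'$ denote expectation given the earlier epochs and the arm sets of epoch $k$. This conditioning determines the $h_i$, $\mathcal E_{k-1}$ and $\mathcal G_k$, and it is independent of the noise in epoch $k$. When the test in (3) passes, $s_k$ has conditional covariance $\sigma^2A_k^+/n$.

On $\mathcal E_{k-1}$ we have $\theta-v=P_v\theta+O(\|\theta-v\|^2)$. Uniformly in $i$,
$$f(\theta^\top x_i)=f(\underline z_i)+f'(\underline z_i)\,x_i^\top P_v\theta+O(|z_i-\underline z_i|)+o(\|v-\theta\|).$$
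The $h_i$ sum to zero in every block. With (13), this gives
$$\frac1n\sum_ih_if(\theta^\top x_i)=A_k'P_v\theta+e_k,\qquad\|e_k\|\le\varepsilon\|v-\theta\|+Ck/n.\tag{16}$$

On $\mathcal E_{k-1}\cap\mathcal G_k$ we have $A_k\succeq P_v\mathcal IP_v-\varepsilon P_v\succeq cP_v$. So the test passes, $\|A_k^+\|\le C$, and $\sigma^2\operatorname{tr}(HA_k^+)\le2\kappa+C\varepsilon$. By (16) and (11),
$$\|\mathbb E's_k-P_v\theta\|\le C\varepsilon\|v\|_H+Ck/n.$$
Since $H\theta=0$, we have $\|v+\alpha P_v\theta\|_H=(1-\alpha\,v^\top\theta)\|v\|_H$. We add the squared mean and the variance, and use (12) and $\alpha\to0$, to obtain
$$\mathbb E'\|v+\alpha s_k\|_H^2\le\big(1-(2-C\varepsilon)\alpha\big)\|v\|_H^2+(2\kappa+C\varepsilon)\frac{\alpha^2}n+O\big((k/n)^{3/2}\big).$$

On $\mathcal E_{k-1}\setminus\mathcal G_k$, either $s_k=0$ or $\|A_k^+\|\le k$. Then (12) and (16) give $\mathbb E'\|v+\alpha s_k\|_H^2\le Ck^3/n$. By Lemma D.3, this event contributes $o(\alpha^2/n)$ to (15).

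**Step 3 (solving the recursion).** The remainders $n^{-2}$ and $(k/n)^{3/2}$ are also $o(\alpha^2/n)$, and $\alpha^2/n=\alpha_k/t_k$. For large $k$ we have shown that
$$a_{k+1}\le\big(1-(2-C\varepsilon)\alpha_k\big)a_k+(2\kappa+C\varepsilon)\,\alpha_k/t_k.$$
Put $b_k=t_{k-1}a_k$. Since $t_{k-1}=(1-\alpha_k)t_k$,
$$b_{k+1}\le\big(1-(1-C\varepsilon)\alpha_k\big)b_k+(2\kappa+C\varepsilon)\alpha_k.$$
As $\sum_k\alpha_k=\infty$, it follows that $\limsup b_k\le(2\kappa+C\varepsilon)/(1-C\varepsilon)$. Letting $\varepsilon\to0$ gives $\limsup b_k\le2\kappa$.

By (12) and Lemma D.2,
$$\mathbb Er(v_k)\le\big(\tfrac12+o(1)\big)a_k+O(n_k^{-2})\le\frac{\kappa+o(1)}{t_{k-1}}.$$
Since $t_k/t_{k-1}\to1$, the expected regret of round $t$ is at most $(\kappa+o(1))/t$. Summing over $t$ proves the theorem. ∎

## E Proof of Theorem 3.4

Fix a smooth, compactly supported function $m:\mathbb R\to\theta^\perp$. Define
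$$\psi(x)=f'(\theta^\top x)\big(P_\theta x-m(\theta^\top x)\big),\qquad\mathcal I_m=\mathbb E[\psi(X_\theta)\psi(X_\theta)^\top].$$
Then $\mathcal I_m\succeq\mathcal I$. Moreover, $\mathcal I_m\to\mathcal I$ as $m(Z_*)\to\mathbb E[P_\theta X_\theta\mid Z_*]$ in $L^2$. So it suffices to prove the lower bound with $\frac{\sigma^2}2\operatorname{tr}(H\mathcal I_m^+)$ in place of $\kappa$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in the algorithm and in time.

For $\xi\in\theta^\perp$ with $\|\xi\|\le\varepsilon$, consider the mean reward
$$M_\xi(x)=f_\xi\big((\theta+\xi)^\top x\big),\qquad f_\xi(z)=f\big(z-\xi^\top m(z)\big).$$
For small $\varepsilon$, each $f_\xi$ is nondecreasing. After normalizing $\theta+\xi$ and rescaling the link accordingly, all these instances lie in $\mathcal U$.

Draw $\xi$ from a smooth density $\nu$ supported in this ball and having finite Fisher information, such as the normalized square of a bump function. Expectations now include $\xi$. It suffices to bound the Bayes regret below, and we may assume that it is at most $\kappa\log T$.

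**Step 1 (regret dominates estimation error).** Let $\hat\xi_t$ be the posterior mean of $\xi$ before round $t$. We include the learner's random seed in the history. The current arm set is independent of $\xi$ and of the history.

If $\theta^\top x_t<Z_*-2\rho\varepsilon$, then $X_\theta$ is at least as good as $x_t$ for every $\xi$. Let $x_t'=X_\theta$ in that case, and $x_t'=x_t$ otherwise. Both $x_t'$ and $X_{\theta+\xi}$ have $(\theta+\xi)$-index within $3\rho\varepsilon$ of $Z_*$. On that interval, $f_\xi'\ge\omega:=(f'(Z_*)-o(1))_+$, where the $o(1)$ term is deterministic. So the regret of round $t$ is at least
$$\omega\,(\theta+\xi)^\top(X_{\theta+\xi}-x_t').$$
The weight $\omega$ depends only on the arm set. The posterior mean of this expression is therefore minimized by the arm $X_{\theta+\hat\xi_t}$. By Lemma D.2, the expected regret of round $t$ is at least
$$\mathbb E[\omega\,\Delta(\xi,\hat\xi_t)]\ge\big(\tfrac12-o(1)\big)\,\mathbb E\|\hat\xi_t-\xi\|_H^2.\tag{17}$$

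**Step 2 (low regret limits information).** Uniformly on the support, $\nabla_\xi M_\xi(x)=\psi(x)+o(1)$. Choose $\zeta>0$ with $\zeta=o(1)$ that bounds the oscillation of $f'$ on intervals of length $\sqrt\varepsilon$ in $[-2\rho,2\rho]$. Call round $s$ *costly* if
$$\theta^\top x_s\le Z_*-\sqrt\varepsilon\quad\text{and}\quad f'(\theta^\top x_s)\ge2\zeta.$$
The argument of $f$ in $M_\xi(x)$ is within $O(\varepsilon)$ of $\theta^\top x$. For small $\varepsilon$, a costly round therefore has regret at least $\zeta\sqrt\varepsilon/2$. So the expected number of costly rounds is at most $C_\varepsilon\log T$.

In any other round, at least one of the following holds:

- $x_s=X_\theta$;
- $\psi(x_s)=o(1)$;
- the two largest $\theta$-indices differ by less than $\sqrt\varepsilon$, which has probability $o(1)$.

Hence, as matrices on $\theta^\perp$,
$$\sum_{s<t}\mathbb E\big[\nabla_\xi M_\xi(x_s)\nabla_\xi M_\xi(x_s)^\top\big]\preceq t\big(\mathcal I_m+o(1)I\big)+C_\varepsilon(\log T)I.\tag{18}$$

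**Step 3 (the van Trees inequality).** We use the standard argument (Gill and Levit, 1995). The gradient in $\xi$ of the log joint density of $\xi$ and the history is
$$U=\nabla\log\nu(\xi)+\sigma^{-2}\sum_{s<t}\eta_s\nabla_\xi M_\xi(x_s).$$
Integration by parts in $\xi$ gives $\mathbb E[(\hat\xi_t-\xi)U^\top]=I$ on $\theta^\perp$. By the matrix Cauchy–Schwarz inequality,
$$\mathbb E[(\hat\xi_t-\xi)(\hat\xi_t-\xi)^\top]\succeq(\mathbb EUU^\top)^{-1}.$$
The summands of $U$ are uncorrelated. Let $T$ be large in terms of $\varepsilon$, and let $\log^2T\le t\le T$. Then (18) gives $\mathbb EUU^\top\preceq t\sigma^{-2}(\mathcal I_m+o(1)I)$. By (17), the expected regret of round $t$ is at least
$$\frac1t\Big(\frac{\sigma^2}2\operatorname{tr}(H\mathcal I_m^+)-o(1)\Big).$$
Sum over these $t$, let $T\to\infty$, and then let $\varepsilon\to0$. This proves the first claim.

**Step 4 (the exceptional set).** Fix an algorithm. For each $T$, the map $(\theta,f)\mapsto\mathbb ER_T$ is continuous on $\mathcal M$. Indeed, if two mean reward functions are uniformly within $b$ of each other, the laws of the histories have Kullback–Leibler divergence at most $Tb^2/(2\sigma^2)$. Since $\kappa$ is also continuous, the sets
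$$\{(\theta,f):\ \mathbb ER_T\le(\kappa(\theta,f)-1/j)\log T\text{ for all }T\ge j\},\qquad j\ge2,$$
are closed. By the first claim and the continuity of $\kappa$, each has empty interior. Their union is the exceptional set, which is therefore meager. ∎

## F Proof of Proposition 3.5

**Upper bound.** Let $u\perp\theta$ be a unit vector. By Cauchy–Schwarz in Definition 2.3, $u^\top Hu\le\sqrt{Q\cdot u^\top\mathcal Iu}$, where
$$Q=(K-1)^2\,\mathbb E\Big[\frac{p_\theta(Z_*)^2}{F_\theta(Z_*)^2}\,u^\top\Sigma_\theta(Z_*)u\Big].$$
Lemma B.1(i) gives
$$Q\le(K-1)J\int K(K-1)F_\theta^{K-2}(1-F_\theta)\,p_\theta\;u^\top\Sigma_\theta u\,dz.$$
The integral is the expected conditional variance of $u^\top x$ for the second-best arm $x$, given its index. By (6) it is at most $\Lambda$.

Lemma D.1 gives $\sqrt{u^\top\mathcal Iu}\ge\mu/\sqrt{KJ}$. Combining these bounds, $H\preceq(KJ\sqrt\Lambda/\mu)\,\mathcal I$. Taking the trace against $\mathcal I^+$ proves the first claim.

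**Lower bound.** Let $U$ have i.i.d. coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$, and let $V=\operatorname{Var}(U_1)$. Put $\theta=e_1$ and $b=(\log K)/K$. Define
$$X=\begin{cases}U-6e_1&\text{with probability }1-b-1/K,\\ \sqrt b\,U-2e_1&\text{with probability }b,\\ (2+U_1/\sqrt K,\,U_2,\dots,U_d)&\text{with probability }1/K.\end{cases}$$
Let $f(0)=0$. Let $f'$ equal $1$ on $(-\infty,-1]$, equal $K^{-1/2}$ on $[1,\infty)$, and be linear in between.

The three components occupy disjoint ranges of the first coordinate. Each contributes at most $\pi^2I$ to the Fisher information, so we may take $J=3\pi^2$. We also have $\|X\|_\infty\le7$ and $\Lambda=O(\log K)$, and we may take $L=1$ and $B=7+2\sigma$. If no arm comes from the third component, every arm has slope $1$. Hence $\mu\ge(1-1/K)^K\ge1/4$, and the problem is well-conditioned.

On the three components, $\Sigma_\theta$ equals $VP_\theta$, $bVP_\theta$ and $VP_\theta$, respectively. The best arm comes from the first component with probability at most $(1-b)^K\le1/K$. Therefore
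$$\mathcal I\preceq V\Big(\frac1K+b+\frac1K\Big)P_\theta\preceq3bVP_\theta.$$
On the third component, $F_\theta^{K-2}\ge1/4$ and $\int p_\theta^2\,dz=\frac34K^{-3/2}$. By (10),
$$H\succeq K(K-1)\cdot\tfrac14\cdot\tfrac34K^{-3/2}\cdot K^{-1/2}\,VP_\theta\succeq\tfrac18VP_\theta.$$
Thus $\kappa\ge\sigma^2(d-1)K/(48\log K)$. ∎
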